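\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{sim}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ro}{R_U^{\circ}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\dist}{\mathrm{dist}}

\title{Similarity Screening: When Robustness Is\\ Asymptotically Free in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Making a classifier robust often lowers its accuracy on clean data. We determine when this loss can be avoided in the large-sample limit. Call a corruption model \emph{free} if one learner, on every distribution with a density with respect to a fixed reference measure, approaches both the Bayes error and the lowest worst-case error among Bayes-optimal classifiers. For finitely many labels, we characterize the free models among all Borel corruption models. Outside a set of inputs whose corruptions are harmless, a similarity function on pairs of independent inputs must detect exactly which sets can be corrupted into which. When it does, a two-stage method succeeds: screen the training points by similarity, then demand robustness only at those that pass. For Lebesgue densities, perturbations in any norm ball are free, while brightness changes and sparse pixel changes are not. For the latter two, every Bayes-consistent learner has worst-case error close to one, at infinitely many sample sizes, on some problem where a perfectly accurate classifier has worst-case error close to zero. The obstruction disappears if a fixed positive loss in clean accuracy is allowed.
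\end{abstract}

\section{Introduction}

Accurate classifiers can fail under mild corruptions of their inputs \cite{hendrycks}, and training against the corruptions tends to reduce clean accuracy. Sometimes this is unavoidable, because no classifier is both accurate and robust \cite{tsipras,trades}. But the loss is also observed when such a classifier exists \cite{raghunathan,closer}. Dutta, Yang, Bernardis, Dobriban and Lee \cite{dutta} asked how expert knowledge can supply robustness at no cost in performance. They proposed \emph{memory classifiers}, in which the expert writes a similarity function and test inputs are matched to selected training points. Their evidence for robustness is experimental, and their generalization bound concerns clean data.

A small example shows the difficulty. An input is a pair $(u,s)$, where $u\in[0,1]$ is a reliable measurement and $s\in\{1,2\}$ is a marker, such as a stamp on a medical image. In the training data the marker equals the label. An expert warns us that the marker may be flipped after deployment. We would like a learner that uses the marker when accuracy requires it, and ignores it when $u$ already determines the label.

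No such learner exists, even asymptotically (Proposition \ref{prop:marker}). A rare label may be independent of $u$, in which case a consistent learner must eventually trust the marker. It may also be an intricate function of $u$, and the two cases can look alike for arbitrarily long. On the other hand, we will see that the analogous goal \emph{can} be met for adversarial perturbations in a norm ball, for every density. This leads to our question:

\medskip
\textit{For which corruptions can a learner reach the best possible accuracy, together with all the robustness that is compatible with it?}
\medskip

The answer is expressed by the object at the center of \cite{dutta}, a similarity function. Roughly, robustness is free exactly when each conflict between robustness and accuracy reveals itself through pairs of similar datapoints. In the example, a conflict involves two inputs with the same value of $u$, and a sample almost never contains such a pair.

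\textbf{Contributions:} Our setting has finitely many labels, and distributions with densities with respect to a fixed reference measure.
1. We give a necessary and sufficient condition for robustness to be asymptotically free, for every Borel corruption model (Theorem \ref{thm:main}). No smoothness or margin is assumed.
2. We give a two-stage learner that succeeds whenever any learner does. For norm balls, we also show that a memory classifier can be placed in front of an arbitrary learner, with a finite-sample bound on the loss in accuracy (Theorem \ref{thm:wrap}).
3. For noiseless labels we prove a dichotomy. Either robustness is free, or every Bayes-consistent learner loses nearly all of it on some problem, at infinitely many sample sizes (Theorem \ref{thm:noiseless}).
4. We classify all additive Borel perturbation sets for Lebesgue densities. We also show that average-case robustness to additive noise with no atom at zero is never free (Section \ref{sec:cases}).

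\section{Overview}

Our learner, \emph{similarity screening}, treats accuracy and robustness differently. It has two steps.

\textbf{Step 1: Screening.} For a training point $(x,y)$, look at the datapoints similar to $x$. If they give significant evidence that another label is more likely than $y$ somewhere, then protecting $x$ would cost accuracy. Otherwise, keep $(x,y)$ as a \emph{memory}.

\textbf{Step 2: Training.} Minimize the number of clean errors on all points plus the number of worst-case errors on the memories.

After screening, the two terms no longer compete in the limit, so their relative weight needs no tuning.

\subsection{Free Robustness: Formal Analysis}

Let $\X$ be a standard Borel space with a nonzero $\sigma$-finite measure $\lambda$, for instance $\reals^d$ with Lebesgue measure. The terms ``null'' and ``a.e.'' refer to $\lambda$ or $\lambda\otimes\lambda$. The labels are $[L]=\{1,\dots,L\}$, with $L\ge2$. A \emph{problem} is a distribution $P$ on $\X\times[L]$ whose input marginal has a density with respect to $\lambda$.

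A \emph{corruption model} is a Borel set $U\subset\X\times\X$ containing the diagonal. Its section $U(x)$ is the set of possible corruptions of $x$. For a Borel classifier $f:\X\to[L]$, the clean and worst-case errors are
\[
R(f)=P[f(X)\ne Y],\qquad R_U(f)=P[\,f(z)\neq Y\text{ for some }z\in U(X)\,].
\]
Let $R^*=\min_f R(f)$. We call $f$ a \emph{Bayes classifier} if $R(f)=R^*$, and $P$ \emph{noiseless} if $R^*=0$. Our benchmark is
\[
\Ro=\inf\{R_U(f): R(f)=R^*\}.
\]
Bayes classifiers can differ where there is no data and where labels tie, and $\Ro$ optimizes over these choices. No sequence with $R(f_n)\to R^*$ can do better in the limit (Lemma \ref{lem:bayes}).

A \emph{learner} maps $n$ iid datapoints, and possibly a random seed, to a classifier $f_n$, with $f_n(z)$ jointly Borel in all its arguments. It may depend on $U$ and $\lambda$, so data augmentation and adversarial training are included. It is \emph{Bayes consistent} if $\E R(f_n)\to R^*$ on every problem.

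\begin{definition}[\textbf{Free robustness}]
The model $U$ is \emph{free} if some learner satisfies $\E R(f_n)\to R^*$ and $\limsup_n\E R_U(f_n)\le \Ro$ on every problem.
\end{definition}

Say that a set $A$ \emph{avoids} a set $C$ if there is a null set $N$ such that no $x\in A\setminus N$ has a corruption in $C\setminus N$.

\begin{definition}[\textbf{Capturing a model}]
A Borel function $\s:\X\times\X\to\{0,1\}$ \emph{captures} $U$ on $\X_1\subset\X$ if, for all Borel $A\subset\X_1$ and $C\subset\X$,
\begin{equation}\label{eq:capture}
A\text{ avoids }C\quad\Longleftrightarrow\quad \s=0\text{ a.e. on }A\times C .
\end{equation}
It captures $U$ \emph{on disjoint pairs} if \eqref{eq:capture} holds for all disjoint Borel $A,C\subset\X$.
\end{definition}

The similarity need not be symmetric. Condition \eqref{eq:capture} says that if $A$ can be corrupted into $C$, then independent draws from $A$ and $C$ are similar with positive probability, and conversely.

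We must set aside inputs that need no protection, such as those with $U(x)=\{x\}$. Write $I_y(f)=\{x: f=y\text{ on all of }U(x)\}$. A Borel set $\X_0$ is \emph{harmless} if every classifier $f$ agrees a.e.\ with a classifier $f'$ such that, for all $y$ and up to null sets,
\[
I_y(f')\supset I_y(f)\cup(\X_0\cap\{f=y\}).
\]
Thus any classifier can be made stable on $\X_0$ by a change on a null set, without losing stability elsewhere. The empty set is harmless.

\begin{theorem}\label{thm:main}
A corruption model $U$ is free if and only if there are a harmless set $\X_0$ and a similarity function that captures $U$ on $\X\setminus\X_0$. In that case, on every problem, Algorithm \ref{alg} satisfies
\[
R(f_n)\to R^*\quad\text{and}\quad R_U(f_n)\to\Ro\qquad\text{almost surely.}
\]
\end{theorem}

Without label noise, harmless sets play no role, and failure is as large as it can be. We say that a statement holds \emph{on long ranges} if there are $n_k\to\infty$ such that it holds whenever $n_k\le n\le 2^{n_k}$.

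\begin{theorem}\label{thm:noiseless}
Let $U$ be a corruption model.
\begin{enumerate}
\item[(a)] If a similarity function captures $U$ on disjoint pairs, then Algorithm \ref{alg} with $\X_0=\emptyset$ satisfies $R(f_n)\to0$ and $R_U(f_n)\to\Ro$ almost surely, on every noiseless problem.
\item[(b)] Otherwise, fix $\ep>0$ and any learner with $\E R(f_n)\to0$ on all noiseless problems. There are a noiseless problem and a classifier $f^*$ such that
\[
R(f^*)=0,\qquad R_U(f^*)\le\ep,\qquad\text{and}\qquad \E R_U(f_n)\ge1-\ep\ \text{ on long ranges.}
\]
\end{enumerate}
\end{theorem}

The obstruction comes from asking for both limits exactly.

\begin{proposition}\label{prop:slack}
For every corruption model and every $\alpha>0$, some learner satisfies $\limsup R(f_n)\le R^*+\alpha$ and $\limsup R_U(f_n)\le\Ro$ almost surely, on every problem.
\end{proposition}

The proofs are in Appendices \ref{app:basic}--\ref{app:nec}. For necessity, we build a canonical similarity from the pairs of sets that avoid each other. If it fails to capture $U$, then some region interferes with many inputs, although it splits into pieces that each interfere with very few. We spread a rare label over this region and wait until the learner predicts it there. We then move most of that mass onto a few random pieces, in a way the learner cannot yet detect, and repeat.

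\section{Learning with Similarity Screening}

\subsection{Selecting memories}

Let $D_1,D_2,\ldots$ enumerate a countable algebra that generates the Borel sets of $\X$. Using the first $m$ datapoints, we measure the evidence against protecting $x$ with label $y$ by
\begin{equation}\label{eq:test}
\Delta_m(x,y)=\max_{i\le m,\ j\in[L]}\ \frac1m\sum_{t=1}^m \s(x,x_t)\,\one\{x_t\in D_i\}\,\big(\one\{y_t=j\}-\one\{y_t=y\}\big).
\end{equation}
The sets $D_i$ are needed because a majority vote among similar points would miss a small region where another label is optimal.

\subsection{Training a classifier}

Call a sequence of classifiers $g_1,g_2,\ldots$ \emph{rich} if, for every classifier $g$ and every probability measure $\mu\ll\lambda$,
\[
\inf_i\ \Big[\mu(g_i\ne g)+\sum_y\mu\big(I_y(g)\setminus I_y(g_i)\big)\Big]=0 .
\]
A rich sequence always exists. For additive perturbations from a compact subset of $\reals^d$, the ReLU networks with rational weights form one. Both facts are checked in Appendix \ref{app:suff}.

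\begin{algorithm}[h]
\caption{Similarity Screening}\label{alg}
\textbf{Input:} Data $(x_1,y_1),\dots,(x_n,y_n)$, with $n\ge2$\\
\textbf{Output:} Classifier $f_n$\\
\textbf{Parameters:} Similarity $\s$, harmless set $\X_0$, rich sequence $(g_i)$
\begin{algorithmic}[1]
\STATE $m=\lfloor n/2\rfloor$
\STATE Memories $M=\{t>m:\ x_t\in\X_0\ \text{ or }\ \Delta_m(x_t,y_t)\le\sqrt{6\log(m)/m}\}$
\STATE Return the first $g\in\{g_1,\dots,g_n\}$ that minimizes
\[
\sum_{t>m}\one\{g(x_t)\ne y_t\}+\sum_{t\in M}\one\{x_t\notin I_{y_t}(g)\}
\]
\end{algorithmic}
\end{algorithm}

\subsection{Protecting a given classifier}

Algorithm \ref{alg} uses its memories during training, whereas \cite{dutta} uses memories to route test inputs. For norm balls, routing works too, and it nearly preserves the finite-sample accuracy of any given learner.

Let $U(x)$ be the closed ball of radius $r>0$ around $x$, for a norm on $\reals^d$. Let $h_n$ be trained by any learner on $n$ points. Choose at most $q_n$ of these labeled points as memories, and a threshold $b\in\{r+1/j:j\in[n]\}$. The resulting memory classifier gives $z$ the label of its nearest memory if that memory is within distance $b$, with ties broken by index. Otherwise it outputs $h_n(z)$. Let $\mathcal F_n$ be the family of these classifiers; it contains $h_n$. Put
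\[
\tau_n=\sqrt{\frac{(q_n+4)\log(n+1)}{2n}} .
\]
On $n$ independent validation points, let $F_n\in\mathcal F_n$ minimize the empirical worst-case error, subject to having empirical clean error at most $2\tau_n$ above that of $h_n$.

\begin{theorem}\label{thm:wrap}
For every distribution on $\reals^d\times[L]$, with probability at least $1-4/(n+1)^3$,
\[
R(F_n)\le R(h_n)+4\tau_n .
\]
If $q_n\to\infty$, $\tau_n\to0$, and the inputs have a Lebesgue density, then $\limsup R_U(F_n)\le\Ro$ almost surely. For a distribution without a density, the same holds for all but countably many $r$.
\end{theorem}

The learner $h_n$ need not be consistent. The proof is in Appendix \ref{app:wrap}.

\section{Case Studies}\label{sec:cases}

We now apply the criterion. The proofs are in Appendix \ref{app:cases}.

\subsection{Case Study: Additive Perturbations}

\begin{corollary}\label{cor:add}
Let $\lambda$ be Lebesgue measure on $\reals^d$, and let $U(x)=x+B$ for a Borel set $B\ni0$. Then $U$ is free if and only if either $B=\{0\}$, or every open set that meets the closure $\overline B$ meets it in positive measure. In particular, a convex $B\ne\{0\}$ is free if and only if it has nonempty interior.
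\end{corollary}

So robustness to a line segment in the plane is not free, while robustness to a disc containing it is. This is possible because the benchmark $\Ro$ changes with the model. The disc creates more conflicts with accuracy, but all of them can be observed.

\subsection{Case Study: Expert Features}

\begin{corollary}\label{cor:feat}
Let $\phi$ be a Borel map from $\X$ to a separable metric space. For every $\lambda$ and $r>0$, the model $U(x)=\{z:\dist(\phi(z),\phi(x))<r\}$ is free. If $\phi$ takes countably many values, then so is $U(x)=\{z:\phi(z)=\phi(x)\}$.
\end{corollary}

For a fixed decision tree, the similarities in the two case studies of \cite{dutta} have the second form. Exact preservation of a continuous feature behaves differently, as our opening example shows.

\begin{proposition}\label{prop:marker}
Let $\X=[0,1]\times\{1,2\}$, with Lebesgue times counting measure. For every Bayes-consistent learner and $\ep>0$, there is a Borel $c:[0,1]\to\{1,2\}$ with the following property. If $u$ is uniform, $Y=c(u)$ and $X=(u,Y)$, then the expected error of $f_n$ after flipping the second coordinate is at least $1-\ep$ on long ranges.
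\end{proposition}

Here the density is bounded by one, and $(u,s)\mapsto c(u)$ is perfectly accurate and perfectly robust.

\subsection{Case Study: Image Corruptions}

\begin{corollary}\label{cor:thin}
Let $\lambda$ be Lebesgue measure on $\reals^d$. Suppose that $U$ lies in a closed null subset of $\reals^d\times\reals^d$, and that $T(x)\in U(x)$ for all $x$, for some $C^1$ diffeomorphism $T$ other than the identity. Then Theorem \ref{thm:noiseless}(b) applies.
\end{corollary}

For images with $d\ge2$ real-valued pixels, this covers adding a bounded constant to all pixels (brightness), shrinking the pixels toward their mean by a factor in $[1/2,1]$ (contrast), and changing at most $k$ pixels, for $1\le k<d$.

Corruption benchmarks often report the average error under random noise. Our lower bound technique applies to this as well. For a random vector $\xi$ independent of $(X,Y)$, let $R_\xi(f)=\Pr[f(X+\xi)\ne Y]$.

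\begin{theorem}\label{thm:noise}
Let $\lambda$ be Lebesgue measure on $\reals^d$, and suppose $\Pr[\xi=0]=0$. For every Bayes-consistent learner and $\ep>0$, there are a problem and a classifier $f^*$ with $R(f^*)=0$ and $R_\xi(f^*)\le\ep$, such that $\E R_\xi(f_n)\ge1-\ep$ on long ranges.
\end{theorem}

This includes Gaussian noise of any known positive variance. It applies to every form of data augmentation that leaves the learner Bayes consistent.

\section{Related Work}

Trade-offs in the population are studied in \cite{tsipras,trades}, and the distance between robust and Bayes classifiers in \cite{morris}. Our benchmark removes that kind of trade-off, and leaves only the cost of learning. Raghunathan et al.\ \cite{raghunathan} exhibit a finite-sample cost of augmentation in linear regression, and remove it by self-training.

Another line of work optimizes the worst-case error alone. It includes consistency of nonparametric rules up to an arbitrarily small loss in radius \cite{bc20}, consistency of shallow networks \cite{li}, nonparametric rates \cite{zpy}, and rates for VC classes \cite{hs}. These guarantees do not ask for the Bayes error on clean data.

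The closest results are those of Wang, Jha and Chaudhuri \cite{wang}, Bhattacharjee and Chaudhuri \cite{bc21}, and Chowdhury and Urner \cite{cu}. They study nearest neighbor or kernel rules, and robustness on metric neighborhoods where it is compatible with accuracy. In particular, \cite{bc21} proves convergence to a specific neighborhood-preserving Bayes classifier. We compete with all Bayes classifiers, allow arbitrary densities, ties and corruption models, and prove a converse over all learners. We know of no earlier characterization of this kind.

Several ingredients have precedents. Filtering training points by their neighbors appears in Wilson's editing rule \cite{wilson} and in adversarial pruning \cite{prune}. Tests that are eventually correct almost surely are studied in \cite{dembo}. Hiding structure at finer and finer scales underlies Devroye's slow-rate theorem \cite{devroye} and the hardness of conditional independence testing \cite{shah}; Proposition \ref{prop:marker} is closest to these. Avoidance is Arveson's notion of a marginally null set \cite{arveson}, applied to $U\cap(A\times C)$, and countable unions of rectangles are used as open sets in \cite{eks}. Corollary \ref{cor:add} uses the density-point argument familiar from Steinhaus's theorem on difference sets.

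\section{Discussion}

Our results give a precise sense in which a similarity function is the right form of expert knowledge. Whenever any learner obtains robustness at no asymptotic cost, there is a similarity function with which screening does so too. When none exists, the designer has at least two options. One is to accept a fixed loss in accuracy, as in Proposition \ref{prop:slack}. The other is to enlarge the model by a tolerance, as in Corollary \ref{cor:feat}, and accept the benchmark of the larger model.

The results have limits. The characterization is asymptotic, and we make no claim of computational efficiency. The lower bounds hold on long ranges of sample sizes, not necessarily at all large ones. They use irregular densities, which may be unbounded except in Proposition \ref{prop:marker}. We leave open which models are free when all densities are bounded.

\begin{thebibliography}{99}\small
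\bibitem{arveson} W. Arveson. Operator algebras and invariant subspaces. \emph{Annals of Mathematics}, 1974.
\bibitem{bc20} R. Bhattacharjee and K. Chaudhuri. When are non-parametric methods robust? \emph{ICML}, 2020.
\bibitem{bc21} R. Bhattacharjee and K. Chaudhuri. Consistent non-parametric methods for maximizing robustness. \emph{NeurIPS}, 2021.
\bibitem{cu} S. Chowdhury and R. Urner. On the (un-)avoidability of adversarial examples. arXiv:2106.13326, 2021.
\bibitem{dembo} A. Dembo and Y. Peres. A topological criterion for hypothesis testing. \emph{Annals of Statistics}, 1994.
\bibitem{devroye} L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. \emph{IEEE TPAMI}, 1982.
\bibitem{dutta} S. Dutta, Y. Yang, E. Bernardis, E. Dobriban, and I. Lee. Memory classifiers: Two-stage classification for robustness in machine learning. arXiv:2206.05323, 2022.
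\bibitem{eks} J. A. Erdos, A. Katavolos, and V. S. Shulman. Rank one subspaces of bimodules over maximal abelian selfadjoint algebras. \emph{Journal of Functional Analysis}, 1998.
\bibitem{hs} S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
\bibitem{hendrycks} D. Hendrycks and T. Dietterich. Benchmarking neural network robustness to common corruptions and perturbations. \emph{ICLR}, 2019.
\bibitem{li} J. D. Li and M. Telgarsky. On achieving optimal adversarial test error. \emph{ICLR}, 2023.
\bibitem{morris} R. Morris, R. Murray, and K. Stinson. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
\bibitem{raghunathan} A. Raghunathan, S. M. Xie, F. Yang, J. Duchi, and P. Liang. Understanding and mitigating the tradeoff between robustness and accuracy. \emph{ICML}, 2020.
\bibitem{shah} R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 2020.
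\bibitem{tsipras} D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. \emph{ICLR}, 2019.
\bibitem{wang} Y. Wang, S. Jha, and K. Chaudhuri. Analyzing the robustness of nearest neighbors to adversarial examples. \emph{ICML}, 2018.
\bibitem{wilson} D. L. Wilson. Asymptotic properties of nearest neighbor rules using edited data. \emph{IEEE Transactions on Systems, Man, and Cybernetics}, 1972.
\bibitem{prune} Y.-Y. Yang, C. Rashtchian, Y. Wang, and K. Chaudhuri. Robustness for non-parametric classification: A generic attack and defense. \emph{AISTATS}, 2020.
\bibitem{closer} Y.-Y. Yang, C. Rashtchian, H. Zhang, R. Salakhutdinov, and K. Chaudhuri. A closer look at accuracy vs.\ robustness. \emph{NeurIPS}, 2020.
\bibitem{trades} H. Zhang, Y. Yu, J. Jiao, E. Xing, L. El Ghaoui, and M. Jordan. Theoretically principled trade-off between robustness and accuracy. \emph{ICML}, 2019.
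\bibitem{zpy} Y. Zhang, J. Peng, and Y. Yang. Nonparametric classification under adversarial attacks: Decision-boundary geometry and optimal rates. arXiv:2611.19347, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Basic properties}\label{app:basic}

\textbf{Notation.} Our definitions depend only on the null sets of $\lambda$, so we replace $\lambda$ by an equivalent probability measure. We write $\lambda_A$ for $\lambda$ conditioned on $A$. For Borel $V$, let $I(V)=\{x:U(x)\subset V\}$, so that $I_y(f)=I(\{f=y\})$. The complement of $I(V)$ is a projection of a Borel set, so $I(V)$ is universally measurable. For the same reason, $R_U(f_n)$ is a measurable function of the data, after completion.

For a problem $P$, let $P_y=P[X\in\cdot\,,Y=y]$ have Borel density $p_y$. Put $p_{\max}=\max_yp_y$ and $C_y=\{p_y<p_{\max}\}$. Then
\begin{equation}\label{eq:excess}
1-R_U(f)=\sum_yP_y(I_y(f)),\qquad R(f)-R^*=\sum_y\int_{\{f=y\}}(p_{\max}-p_y)\,d\lambda .
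\end{equation}
The last integrand is positive exactly on $C_y$. Hence $R(f_n)\to R^*$ implies $\lambda(\{f_n=y\}\cap C_y)\to0$ for all $y$. The same implication holds for convergence in probability.

A countable union of sets that avoid $C$ also avoids $C$. So there is a Borel set $G(C)$ of largest measure that avoids $C$. Up to a null set, it contains every measurable set that avoids $C$. Since $x\in U(x)$, the set $G(C)\cap C$ is null.

\begin{lemma}\label{lem:reach}
For every Borel $C$ and $\delta>0$, there is $\eta>0$ such that every Borel $V$ with $\lambda(V\cap C)\le\eta$ satisfies $\lambda(I(V)\setminus G(C))\le\delta$.
\end{lemma}

\begin{proof}
Otherwise there are $V_j$ with $\lambda(V_j\cap C)\le2^{-j}$ and $\lambda(I(V_j)\setminus G(C))>\delta$. The set $A=\limsup_j(I(V_j)\setminus G(C))$ has measure at least $\delta$. Each $x\in A$ satisfies $U(x)\subset\limsup_jV_j$, and this set meets $C$ in a null set by the Borel--Cantelli lemma. So $A$ avoids $C$ and is disjoint from $G(C)$, a contradiction.
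\end{proof}

\begin{lemma}\label{lem:bayes}
Fix a problem. The inclusions below hold up to null sets, for all $y$.
\begin{enumerate}
\item[(a)] If $f$ is a Bayes classifier, then $I_y(f)\subset G(C_y)$.
\item[(b)] For every classifier $g$, some Bayes classifier $f$ has $I_y(f)\supset I_y(g)\cap G(C_y)$.
\item[(c)] If $R(f_n)\to R^*$, then $\liminf R_U(f_n)\ge\Ro$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The set $\{f=y\}\cap C_y$ is null, so $I_y(f)$ avoids $C_y$.

(b) Let $N$ be a Borel null set witnessing that $G(C_y)$ avoids $C_y$ for every $y$. Put $f(z)=g(z)$ if $z\in N$ or $z\notin C_{g(z)}$. Otherwise let $f(z)$ be the least label maximizing $p_y(z)$. Then $f$ is Bayes. If $x\in (I_y(g)\cap G(C_y))\setminus N$ and $z\in U(x)$, then $g(z)=y$ and $z\notin C_y\setminus N$. Hence $f(z)=y$.

(c) Lemma \ref{lem:reach} gives $P_y(I_y(f_n)\setminus G(C_y))\to0$. By (b), $\sum_yP_y(I_y(f_n)\cap G(C_y))\le1-\Ro$. Now use \eqref{eq:excess}.
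\end{proof}

\subsection{Consistency of screening}\label{app:suff}

\textbf{Rich sequences.} Map each classifier $g$ to the tuple of indicators of the sets $\{g=y\}$ and $I_y(g)$. The image lies in the separable space $L^1(\lambda)^{2L}$, so it has a countable dense subset. The corresponding classifiers are rich, by absolute continuity.

Suppose now that $U(x)=x+B$ with $B\subset\reals^d$ compact. Given $g$ and $\mu$, approximate $\{g=y\}$ and $I_y(g)$ from inside by compact sets $K_y$ and $K_y'$. The compact sets $K_y\cup(K_y'+B)$ are disjoint for different $y$. By universal approximation, some ReLU network with rational weights has its strictly largest output at index $y$ on the $y$-th set, for all $y$. So these networks are rich.

\medskip
\textbf{Proof of sufficiency in Theorem \ref{thm:main}.} Fix a problem. Let $\X_1=\X\setminus\X_0$ and $S_x=\{z:\s(x,z)=1\}$. Define
\[
H_y=\X_0\cup\{x:\lambda(S_x\cap C_y)=0\},\qquad \Lambda(g)=1-\sum_yP_y(I_y(g)\cap H_y).
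\]
By \eqref{eq:capture} and Fubini's theorem, $H_y\cap\X_1=G(C_y)\cap\X_1$ up to a null set.

\emph{The two objectives are compatible.} We claim that
\begin{equation}\label{eq:lambda}
\Lambda(g)\ge\max\{R_U(g),\Ro\}\ \text{ for all }g,\qquad \Lambda(f)=R_U(f)\ \text{ for Bayes }f .
\end{equation}
The bound $\Lambda\ge R_U$ is clear, and the equality follows from Lemma \ref{lem:bayes}(a). Given $g$, take $f$ from Lemma \ref{lem:bayes}(b), and then $f'$ from the definition of a harmless set. The classifier $f'$ is Bayes. Within $\X_1$, the set $I_y(f')$ contains almost all of $I_y(g)\cap H_y$. Within $\X_0$, since the sets $I_y(g)$ are disjoint,
\[
\sum_yP_y(I_y(f')\cap\X_0)=\int_{\X_0}p_{\max}\,d\lambda\ \ge\ \sum_yP_y(I_y(g)\cap\X_0).
\]
Thus $\Lambda(g)\ge R_U(f')\ge\Ro$, proving \eqref{eq:lambda}. Together with richness, this gives
\begin{equation}\label{eq:inf}
\inf_i\,[R(g_i)+\Lambda(g_i)]=R^*+\Ro .
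\end{equation}

\emph{The test is eventually correct.} Fix $y$ and $x\in\X_1$. The average indexed by $(i,j)$ in \eqref{eq:test} has terms in $[-1,1]$ and mean $\int_{S_x\cap D_i}(p_j-p_y)\,d\lambda$.

If $x\in H_y$, all these means are nonpositive. By Hoeffding's inequality, $(x,y)$ fails the test in line 2 with probability at most $mL\cdot m^{-3}$. So almost surely it passes for all large $m$.

If $x\notin H_y$, then for some $j$ we have $p_j>p_y$ on a subset of $S_x$ of positive measure. Approximating this subset by the generating algebra gives an index $i$ for which the mean is positive. By the strong law of large numbers, almost surely $(x,y)$ fails for all large $m$.

Points of $\X_0$ always pass. By Fubini's theorem and dominated convergence, the set of passing pairs converges to $\{(x,y):x\in H_y\}$ in $P$-measure, almost surely.

\emph{Training.} Condition on the first $m$ points, and divide the objective in line 3 by $n-m$. Hoeffding's inequality, a union bound over $g_1,\dots,g_n$, and the Borel--Cantelli lemma show that its deviation from its conditional mean tends to zero uniformly, almost surely. By the previous step, that mean is
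\[
R(g)+\Lambda(g)-P[X\notin H_Y]+o(1),
\]
uniformly in $g$. The third term does not depend on $g$. So \eqref{eq:inf} gives $\limsup[R(f_n)+\Lambda(f_n)]\le R^*+\Ro$. Since $R\ge R^*$ and $\Lambda\ge\Ro$, we get $R(f_n)\to R^*$ and $\Lambda(f_n)\to\Ro$. Finally, $R_U\le\Lambda$ and Lemma \ref{lem:bayes}(c) give $R_U(f_n)\to\Ro$. The expectations converge as well, by boundedness. \qed

\medskip
\textbf{Proof of Theorem \ref{thm:noiseless}(a).} Capturing on disjoint pairs shows that $H_y$ and $G(C_y)$ agree a.e.\ outside $C_y$. On a noiseless problem $P_y(C_y)=0$, so $\Lambda(g)=1-\sum_yP_y(I_y(g)\cap G(C_y))$. Lemma \ref{lem:bayes}(a,b) now gives \eqref{eq:lambda}, and the rest of the proof is unchanged. \qed

\medskip
\textbf{Proof of Proposition \ref{prop:slack}.} Minimize the empirical version of $R+\alpha R_U$ over $g_1,\dots,g_n$. By uniform convergence and richness, $\limsup[R(f_n)+\alpha R_U(f_n)]\le R^*+\alpha\Ro$ almost surely. Both claims follow from $R\ge R^*$, $R_U\ge0$ and $\Ro\le1$. \qed

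\subsection{Hiding a rare label}\label{app:hide}

\textbf{An iterative construction.} For each $n$, let $\varphi_n$ be a $[0,1]$-valued function of $n$ datapoints, and let $a_n(P)$ be its mean under $P$. We will choose distributions $P^{(1)},P^{(2)},\ldots$ so that at each stage $k$:
\begin{enumerate}
\item[(i)] $a_n(P^{(k)})\to0$ as $n\to\infty$.
\item[(ii)] For every integer $J$ there is a random distribution $P'$ such that, for all $m$, the mixture $\E[(P')^{\otimes m}]$ is within $m^2/J$ of $(P^{(k)})^{\otimes m}$ in total variation.
\end{enumerate}
By (i), choose $n_k>n_{k-1}$ with $a_n(P^{(k)})\le2^{-k}$ for all $n\ge n_k$. Write $a=a_n(P^{(k)})$ and $a'=a_n(P')$. Apply (ii) with $m=2n$, both to $\varphi_n$ and to the product of its values on two independent samples. This bounds $|\E a'-a|$ and $|\E a'^2-a^2|$ by $4n^2/J$. Therefore
\[
\E(a'-a)^2=(\E a'^2-a^2)-2a(\E a'-a)\le12n^2/J .
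\]
By Chebyshev's inequality and a union bound, for $J$ large enough in terms of $k$ and $n_k$, with probability more than $1/2$,
\begin{equation}\label{eq:close}
|a_n(P')-a_n(P^{(k)})|\le2^{-k}\qquad\text{for all }n\le2^{n_k}.
\end{equation}
We let $P^{(k+1)}$ be a realization of $P'$ satisfying \eqref{eq:close}. If $P^{(k)}\to P$ in total variation, then summing \eqref{eq:close} over stages $k,k+1,\ldots$ gives
\begin{equation}\label{eq:long}
a_n(P)\le3\cdot2^{-k}\qquad\text{for }n_k\le n\le2^{n_k}.
\end{equation}

Let $\Phi$ be a nonnegative, monotone, countably subadditive function on Borel sets. Call a probability measure $\nu$ \emph{divisible} for $\Phi$ if, for every $\eta>0$, countably many Borel sets with $\Phi\le\eta$ cover $\nu$-almost every point.

\begin{lemma}\label{lem:hide}
Let $\nu\ll\lambda$ be divisible for $\Phi$, and let $0<\ep<1$. Let $Q$ be a measure on $\X\times[L]$ of mass $1-\ep$, whose densities $q_y$ satisfy $q_2=\max_yq_y$ at $\nu$-almost every point. Suppose a learner has $\E R(f_n)\to R^*$ on all problems
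\[
Q+\ep\,\nu'\otimes\delta_2,\qquad \nu'\ll\nu\text{ a probability measure}.
\]
Then for one such problem, $\nu'$ is concentrated on a Borel set $E$ with $\Phi(E)\le\ep$, and yet $\E\,\nu(f_n\ne2)\to0$ on long ranges.
\end{lemma}

\begin{proof}
Let $\varphi_n=\nu(f_n\ne2)$, averaged over the seed. We choose probability measures $\nu_1,\nu_2,\ldots\ll\nu$ and set
\[
P^{(k)}=Q+\ep\Big(\sum_{j<k}2^{-j}\nu_j+2^{1-k}\nu\Big)\otimes\delta_2 .
\]
Under $P^{(k)}$, label $2$ is the unique optimal label at $\nu$-almost every point. So (i) follows from consistency and \eqref{eq:excess}.

For (ii), partition $\nu$-almost all of $\X$ into countably many cells with $\Phi\le\ep2^{-k}/J$. Draw $J$ cells independently, with probabilities given by $\nu$. Let $\nu_k$ be the average of the conditional distributions of $\nu$ on these $J$ cells, and let $P'$ be the resulting $P^{(k+1)}$. To sample from $\nu_k$, one picks a uniform index in $[J]$ and then a point of that cell. Averaged over the cells, points with distinct indices are independent with law $\nu$. Among $m$ points, two share an index with probability at most $m^2/J$. This proves (ii).

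The $P^{(k)}$ converge in total variation to the problem with $\nu'=\sum_k2^{-k}\nu_k$. The union $E$ of all selected cells has $\Phi(E)\le\sum_k\ep2^{-k}=\ep$. The last claim is \eqref{eq:long}.
\end{proof}

We may intersect $E$ with any set of full $\nu$-measure, and we do so without comment.

\subsection{Necessity of a similarity function}\label{app:nec}

\textbf{The canonical similarity.} Among countable unions of Borel rectangles $A_i\times B_i$ such that $A_i$ avoids $B_i$, take one of largest product measure, and call it $O$. Up to a null set, $O$ contains every such rectangle. After deleting null sets, we may assume that no point of $A_i$ has a corruption in $B_i$. Define $\s=0$ on $O$ and $\s=1$ elsewhere. Then the forward implication in \eqref{eq:capture} always holds.

\begin{lemma}\label{lem:div}
If $\s=0$ a.e.\ on $A\times C$ and $\lambda(C)>0$, then $\lambda_C$ is divisible for
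\[
\Phi_A(E)=\lambda\{x\in A:U(x)\cap E\ne\emptyset\}.
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$. By Fubini's theorem, for a.e.\ $z\in C$ the sets $A_i$ with $z\in B_i$ cover almost all of $A$. Finitely many of them, indexed by $F$, cover $A$ up to measure $\eta$. Then $z\in\bigcap_{i\in F}B_i$ and $\Phi_A(\bigcap_{i\in F}B_i)\le\eta$. There are only countably many finite index sets $F$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:noiseless}(b).} We use only that the canonical similarity fails to capture $U$ on disjoint pairs. So there are disjoint Borel sets $A,C$ such that $\s=0$ a.e.\ on $A\times C$, but $A$ does not avoid $C$. Replace $A$ by $A\setminus G(C)$. Both $A$ and $C$ have positive measure.

Apply Lemma \ref{lem:hide} with
\[
Q=(1-\ep)\lambda_A\otimes\delta_1,\qquad \nu=\lambda_C,\qquad \Phi=\Phi_A/\lambda(A).
\]
Divisibility holds by Lemma \ref{lem:div}, and all the problems involved are noiseless. Let $f^*$ equal $2$ on the resulting set $E\subset C$, and $1$ elsewhere. Then $R(f^*)=0$ and $R_U(f^*)\le\Phi(E)+\ep\le2\ep$.

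On long ranges, $\E\lambda(\{f_n=1\}\cap C)\to0$. Since $A$ is disjoint from $G(C)$, Lemma \ref{lem:reach} and Markov's inequality give $\E\lambda_A(I_1(f_n))\to0$ there. Hence $\E R_U(f_n)\ge1-\ep-o(1)$ on these ranges. To finish, replace $\ep$ by $\ep/2$ and discard finitely many ranges. \qed

\medskip
It remains to handle overlapping sets. Call a Borel set $A$ \emph{thin} if $\s=0$ a.e.\ on $A\times A$. The next lemma uses problems in which two labels tie.

\begin{lemma}\label{lem:tie}
Suppose that $U$ is free, and that $A$ is a countable union of thin sets. There is a Borel set $V$, equal to $A$ up to a null set, such that $U(x)\subset V$ for a.e.\ $x\in A$, and $U(x)\cap V=\emptyset$ for a.e.\ $x\in G(A)$.
\end{lemma}

\begin{proof}
The conclusion passes to countable unions, because $G(A)\subset G(A')$ a.e.\ when $A'\subset A$. For null $A$ we can take $V=\emptyset$. So assume that $A$ is thin and $\lambda(A)>0$. Write $G=G(A)$. Then $\s=0$ a.e.\ on $(A\cup G)\times A$.

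Fix a learner witnessing that $U$ is free, and let $0<\ep\le1/2$. Put $w=(1-\ep)/(1+\lambda(A))\ge1/4$. Let $Q$ have densities $q_1=w$ and $q_2=w\one_A$, and zero for other labels. Apply Lemma \ref{lem:hide} with $\nu=\lambda_A$ and $\Phi=\Phi_{A\cup G}$.

On the resulting problem, the classifier equal to $2$ on $E\subset A$ and to $1$ elsewhere is Bayes. Since $A\cap G$ is null, it shows that
\[
1-\Ro\ge w\,[\lambda(A)+\lambda(G)-\ep].
\]
On the other hand, by \eqref{eq:excess},
\[
1-R_U(f_n)\le w\big[\lambda(G)-\lambda(G\setminus I_1(f_n))+\lambda(I_1(f_n)\setminus G)\big]+w\big[\lambda(A)-\lambda(A\setminus I_2(f_n))\big]+\ep .
\]
On long ranges $\E\lambda(\{f_n=1\}\cap A)\to0$, so $\E\lambda(I_1(f_n)\setminus G)\to0$ by Lemma \ref{lem:reach}. Also $\E\lambda(\{f_n=2\}\setminus A)\to0$ by Bayes consistency, because label $1$ is uniquely optimal a.e.\ outside $A$. Compare the two displays, using $\limsup\E R_U(f_n)\le\Ro$ and $\ep+\ep/w\le5\ep$. It follows that some realization $g$ of some $f_n$ satisfies
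\[
\lambda(G\setminus I_1(g))+\lambda(A\setminus I_2(g))+\lambda(\{g=2\}\setminus A)\le6\ep .
\]

Take such a classifier $g^{(j)}$ for each $\ep=2^{-j}$, and let $V=\liminf_j\{g^{(j)}=2\}$. We apply the Borel--Cantelli lemma to each of the three terms. Almost every $x\in G$ lies in $I_1(g^{(j)})$ for all large $j$, so $U(x)\cap V=\emptyset$. Almost every $x\in A$ lies in $I_2(g^{(j)})$ for all large $j$, so $x\in U(x)\subset V$. Finally, $V\setminus A$ is null.
\end{proof}

\textbf{Proof of necessity in Theorem \ref{thm:main}.} Suppose that $U$ is free. Let $\X_0$ be a countable union of thin sets of largest possible measure.

\emph{The canonical similarity captures $U$ outside $\X_0$.} Let $A\subset\X\setminus\X_0$, and suppose $\s=0$ a.e.\ on $A\times C$. Then $A\cap C$ is thin and disjoint from $\X_0$, so it is null. If $A\setminus C$ did not avoid $C$, the proof of Theorem \ref{thm:noiseless}(b) would show that $U$ is not free. Hence $A$ avoids $C$.

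\emph{The set $\X_0$ is harmless.} Given $f$, let $A_y=\X_0\cap\{f=y\}$. This is a countable union of thin sets, so Lemma \ref{lem:tie} provides a set $V_y$. Let $f'(z)$ be the least $y$ with $z\in V_y$, and let $f'(z)=f(z)$ if there is none. Then $f'=f$ a.e.

Fix distinct labels $y$ and $j$. The set $I_y(f)$ avoids $A_j$, because $f=j$ on $A_j$. So does $A_y$, because almost all its points have their corruptions in $V_y$, and $V_y\cap A_j$ is null. Thus, for a.e.\ $x\in I_y(f)\cup A_y$, the set $U(x)$ misses every $V_j$ with $j\ne y$. It also lies in $\{f=y\}\cup V_y$. Therefore $f'=y$ on $U(x)$, as required. \qed

\subsection{Memory classifiers for norm balls}\label{app:wrap}

\textbf{Proof of Theorem \ref{thm:wrap}.} We have $|\mathcal F_n|\le n(n+1)^{q_n}$. By Hoeffding's inequality, with probability at least $1-4/(n+1)^3$, both validation errors of every $F\in\mathcal F_n$ are within $\tau_n$ of their means. On this event $R(F_n)\le R(h_n)+4\tau_n$. Moreover, every $F\in\mathcal F_n$ with $R(F)\le R(h_n)$ is feasible, and so
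\begin{equation}\label{eq:oracle}
R_U(F_n)\le\min\{R_U(F):F\in\mathcal F_n,\ R(F)\le R(h_n)\}+2\tau_n .
\end{equation}
Almost surely, this holds for all large $n$.

Take $\lambda$ to be the input marginal. Let $Z_y$ be the closed support of the measure $(p_{\max}-p_y)\,d\lambda$, so that $y$ is an optimal label a.e.\ outside $Z_y$. Let $W_y=\{x:\dist(x,Z_y)=r\}$. These sets are disjoint for different $r$, so $\lambda(W_y)=0$ for all but countably many $r$.

Also, $W_y$ always has Lebesgue measure zero. Indeed, if $x\in W_y$ and $z$ is a nearest point of $Z_y$, then the open ball of radius $r$ around $z$ misses $W_y$ and has $x$ on its boundary. Hence $x$ is not a density point of $W_y$. In both cases of the theorem we may thus assume $\lambda(W_y)=0$ for all $y$.

Let $f$ be a Bayes classifier and $\ep>0$. By \eqref{eq:excess}, every $x\in I_y(f)$ has $\dist(x,Z_y)\ge r$. Choose compact sets $K_y\subset I_y(f)\setminus W_y$ with
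\[
\sum_yP_y(K_y)\ge1-R_U(f)-\ep,
\]
and replace each $K_y$ by the support of $P_y$ restricted to it. Closed $r$-balls centered in $K_y$ and in $K_j$ are disjoint for $y\ne j$. By compactness, there is a reciprocal $\gamma$ of a positive integer such that
\[
\dist(K_y,Z_y)>r+\gamma,\qquad \dist(K_y,K_j)>2r+\gamma\quad(y\ne j).
\]

Almost surely, the training points in $K_y$ with label $y$ are dense in $K_y$, so finitely many of them form a $\gamma$-net. Use these as memories, with $b=r+\gamma$. For all large $n$ this defines some $F\in\mathcal F_n$. If $x\in K_y$ and $z\in U(x)$, then a memory with label $y$ is within $r+\gamma$ of $z$, and every memory with another label is farther away. Hence $R_U(F)\le R_U(f)+\ep$. A point routed to a memory with label $y$ lies outside $Z_y$, where $y$ is optimal a.e., so $R(F)\le R(h_n)$. Apply \eqref{eq:oracle}, along a sequence of choices with $R_U(f)+\ep\to\Ro$. \qed

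\subsection{Details of the case studies}\label{app:cases}

\textbf{Proof of Corollary \ref{cor:add}.} For Borel $A,C$, let $\psi(b)=\Leb(A\cap(C-b))$. This function is continuous when $A$ and $C$ are bounded, so in general $\{\psi>0\}$ is open. If $A$ avoids $C$, then $\psi=0$ on $B$. Conversely, if $x$ and $z$ are density points of $A$ and $C$, then $\psi(z-x)>0$. By the Lebesgue density theorem, we conclude that
\begin{equation}\label{eq:psi}
A\text{ avoids }C\iff\psi=0\text{ on }B\iff\psi=0\text{ on }\overline B .
\end{equation}

If $B=\{0\}$, then all of $\reals^d$ is harmless. Suppose that every open set meeting $\overline B$ meets it in positive measure. Then \eqref{eq:psi} is equivalent to $\int_{\overline B}\psi=0$. So $\s(x,z)=\one\{z-x\in\overline B\}$ captures $U$ everywhere.

Conversely, suppose that $U$ is free and that $B$ contains some $b\ne0$. Every harmless set is null. Otherwise, take a subset $A$ of positive measure and diameter less than $\|b\|$, and let $f=1$ on $A$ and $f=2$ elsewhere. Then $f'$ would equal $1$ a.e.\ on $A+b$, where $f=2$.

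So some $\s$ captures $U$ everywhere. The open set $\{(x,z):z-x\notin\overline B\}$ is a countable union of rectangles disjoint from $U$, so $\s=0$ a.e.\ on it. Suppose that an open set $W$ contains a point $b'\in\overline B$, and that $W\cap\overline B$ is null. Take a small ball $A$ and $C=A+b'$, with $C-A\subset W$. Then $\s=0$ a.e.\ on $A\times C$, while $\psi(b')>0$. This contradicts \eqref{eq:capture} and \eqref{eq:psi}.

Finally, a convex set either lies in a hyperplane or lies in the closure of its interior. \qed

\medskip
\textbf{Proof of Corollary \ref{cor:feat}.} In both cases $U$ is a countable union of Borel rectangles $A_i\times B_i$. Take $\s=\one_U$. If $A$ avoids $C$, then $U\cap(A\times C)$ is null. Conversely, if this set is null, then for each $i$ one of $A\cap A_i$ and $C\cap B_i$ is null. The union of these null sets witnesses that $A$ avoids $C$. \qed

\medskip
\textbf{Proof of Proposition \ref{prop:marker}.} Assume $\ep<1$. We use the construction of Appendix \ref{app:hide}, with $\varphi_n=\Leb\{u:f_n(u,2)\ne2\}$ averaged over the seed. Let $t_k=\ep2^{-k-2}$ and $E_1=\emptyset$. Under $P^{(k)}$, the coordinate $u$ is uniform, $Y\in\{1,2\}$, and $X=(u,Y)$. Given $u$, the probability of $Y=2$ is $1$ on $E_k$ and $t_k$ elsewhere. This problem is noiseless and $\E R(f_n)\ge t_ka_n(P^{(k)})$, so (i) holds.

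For (ii), cut $[0,1]$ into $J$ equal intervals. Form $E_{k+1}$ by adding each interval to $E_k$ independently with probability $(t_k-t_{k+1})/(1-t_{k+1})\le t_k$. On average this preserves the conditional law of $Y$ at each $u$, and labels in different intervals remain independent. Two of $m$ points share an interval with probability at most $m^2/J$, which gives (ii).

By Markov's inequality, the added length is at most $2t_k$ with probability at least $1/2$. So we can require this together with \eqref{eq:close}. Then $E=\bigcup_kE_k$ has length at most $\ep/2$. The $P^{(k)}$ converge in total variation to the stated problem, with $c=2$ on $E$ and $c=1$ elsewhere. After flipping, $f_n$ errs at every $u\notin E$ with $f_n(u,2)=2$. By \eqref{eq:long}, its expected error is at least $1-\ep/2-3\cdot2^{-k}$ for $n_k\le n\le2^{n_k}$. \qed

\medskip
\textbf{Proof of Corollary \ref{cor:thin}.} Take a small open ball $A$ that is disjoint from $C=T(A)$. Since $T^{-1}$ maps null sets to null sets, $A$ does not avoid $C$. But almost all of $A\times C$ is covered by countably many open subrectangles disjoint from $U$. A similarity capturing $U$ on disjoint pairs would vanish a.e.\ on each of them, and hence a.e.\ on $A\times C$. This contradicts \eqref{eq:capture}. \qed

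\medskip
\textbf{Proof of Theorem \ref{thm:noise}.} Assume $\ep<1$, and choose a ball $A$ so small that $\Pr[\|\xi\|\le\mathrm{diam}\,A]\le\ep$. Let $\mu$ be uniform on $A$, and let $\Phi$ be the law of $X+\xi$ for $X\sim\mu$. Then $\Phi$ has a density and $\Phi(A)\le\ep$. Let $\nu$ be $\Phi$ conditioned on the complement of $A$. Small cubes show that $\nu$ is divisible for $\Phi$.

Apply Lemma \ref{lem:hide} with $Q=(1-\ep)\mu\otimes\delta_1$. The classifier $f^*$ equal to $2$ on $E\subset\reals^d\setminus A$ and to $1$ elsewhere has $R(f^*)=0$ and $R_\xi(f^*)\le2\ep$. On long ranges,
\[
\E R_\xi(f_n)\ge(1-\ep)^2\,\E\,\nu(f_n=2)\to(1-\ep)^2 .
\]
Replacing $\ep$ by $\ep/3$ gives the claim. \qed

\end{document}
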